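# Small noise needs a stretched exponential time to break order in the Vicsek model with balanced weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Noise of any amplitude is known to break the order of a Vicsek flock in the open plane, or in a periodic box that grows as the noise decreases. We ask what happens in a fixed box, and how long it takes. We consider $n$ agents with equal initial headings and speed $v$ smaller than the interaction radius $r$, in a periodic square of side $L$, with independent noise uniform on $[-\eta,\eta]$. For the original model and its weighted versions, the headings never differ by more than $O(\sqrt\eta)$ if $L<2r$, while order is broken almost surely if $L\ge 2r$. For $L>2r$ and balanced (doubly stochastic) weights, the time needed to reach a heading difference $2a<\pi$ is $\exp((C_a+o(1))\eta^{-2/3})$ as $\eta\to0$. The constant $C_a$ is explicit in terms of the small ball constant of integrated Brownian motion, and is proportional to $n^{1/3}$ for even $n$. The flock gets there by splitting into two halves whose headings are mirror images in an axis of the box. For the original weights and $L>2r$, an initially connected flock breaks within $\eta^{-2}$ steps with probability at least $\exp(-(C_a+o(1))\eta^{-2/3})$, and this is sharp for $n\le3$.

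## 1 Introduction

An ordered state of a finite system may be destroyed by noise with probability one and still outlast every experiment. To understand such a state one needs its lifetime and the route by which it is lost. For a particle in a potential well, Kramers' law and the Freidlin–Wentzell theory [1] supply both: under noise of amplitude $\eta$, the logarithm of the lifetime is of order $\eta^{-2}$. Here we study these questions for the flocking model of Vicsek *et al.* [2], in which each agent adopts the mean direction of its neighbors up to a random error.

Much of the mathematical work on this model omits the noise. Jadbabaie *et al.* [3] proved consensus for a linearized rule under connectivity assumptions, and Tahbaz-Salehi and Jadbabaie [4] showed that periodic boundaries make connectivity recur for almost all initial states. Chen [5] kept the noise, treated it as a bounded control, and proved that order is broken infinitely often. Under periodic boundaries his theorem requires a side larger than about $2r+2v/\eta$. It therefore does not cover small noise in a fixed box, where he left robust consensus open. Moreover, a control of this kind prescribes the noise for order $1/\eta$ consecutive steps, so it gives time bounds exponential in $1/\eta$.

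Later, Su, Yu and Chen [6] studied the linearized rule in a box with walls, and found that small noise prevents almost sure synchronization but permits synchronization in mean. Ahni, Jabir and Tugaut [7] obtained Freidlin–Wentzell exit laws for a stochastic Cucker–Smale model. We know of no earlier determination of the lifetime of order in a Vicsek model at small noise.

Our contributions are the following. They concern a fixed population with equal initial headings, uniform noise and $v<r$.

First, we find the critical size of the box. Arbitrarily small noise breaks order if and only if $L\ge2r$ (Theorem 4.1). This includes the original model for every $n$.

Second, for $L>2r$ and balanced weights, we find the time $\tau_a$ at which the headings first spread over an angle $2a<\pi$ (Theorem 5.7). For even $n$,
$$
\log\mathbb E\tau_a\sim\sqrt{2\kappa}\,\Big(\frac{12\,nv}{(L-2r)\,\eta^2}\Big)^{1/3}\int_0^a(\sin b)^{1/3}\,db\qquad(\eta\to0),
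$$
where $\kappa$ is the constant of Khoshnevisan and Shi [8]. Under the same assumptions, order is lost through a bifurcation into two halves, symmetric about an axis of the box (Theorem 5.8).

Third, the original weights are balanced only for $n=2$, but for every $n$ a connected flock can follow the same route at the same cost. For $n\le3$ no route is cheaper (Theorem 6.1).

The exponent has a simple explanation. Two groups can keep different headings only by avoiding each other, so their relative position must travel along a corridor of a periodic Lorentz gas [9]. Its coordinate across the corridor is an integrated random walk, and confining it costs order $\eta^{2/3}$ per step in log-probability. Separating the headings in $t$ steps costs order $1/(\eta^2t)$. The sum $t\eta^{2/3}+1/(\eta^2t)$ has a minimum of order $\eta^{-2/3}$.

Section 2 gives the model and definitions, and Section 3 the geometric and control tools. Section 4 treats the critical size, Section 5 the breaking time, and Section 6 the original weights. Section 7 concludes. Three longer proofs are in the appendices.

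## 2 Models and definitions

### 2.1 The Vicsek Model with Weights

Identify the plane with $\mathbb C$ and put $\mathcal L=L(\mathbb Z+\mathrm i\mathbb Z)$. Agent $i$ has a heading $\theta_i(t)$ and a position $X_i(t)$, lifted to $\mathbb C$. Two agents are neighbors if $\operatorname{dist}(X_i-X_j,\mathcal L)\le r$, and each agent is its own neighbor. With $G(t)$ the neighbor graph, the dynamics is
$$
\tilde\theta_i(t)=\arg\sum_jp_{ij}(G(t))e^{\mathrm i\theta_j(t)},\qquad
\theta_i(t+1)=\tilde\theta_i(t)+\xi_i(t),\qquad
X_i(t+1)=X_i(t)+ve^{\mathrm i\theta_i(t+1)}.
$$
Any convention may be used for $\arg0$. This is System I of [5] with a common radius. The following assumption is in force throughout.

**(A1)** We have $n\ge2$ and $0<v<r$. For each graph $G$ the matrix $P(G)=(p_{ij}(G))$ is stochastic, and $p_{ij}(G)>0$ exactly when $i$ and $j$ are neighbors. The $\xi_i(t)$ are independent and uniform on $[-\eta,\eta]$.

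The weights are *balanced* if the following also holds.

**(A2)** Every $P(G)$ is doubly stochastic.

Let $n_i$ be the number of neighbors of $i$. The original weights are $p_{ij}=1/n_i$. The Metropolis weights [10] are $p_{ij}=1/\max(n_i,n_j)$ for neighbors $i\ne j$, with the remaining mass on the diagonal. They are balanced, and they agree with the original weights on every component that is a clique.

### 2.2 Breaking Time and Bifurcation

Let $2D(t)$ be the length of the shortest arc containing all headings, called $d_{\theta(t)}$ in [5]. For $0<a<\pi/2$, the *breaking time* is
$$\tau_a=\min\{t:D(t)\ge a\}.$$
We fix $\bar a\in(a,\pi/2)$. While $D\le\bar a$ we regard the headings as real numbers in an interval of length $2D$. Constants never depend on $\eta$.

**Definition 2.1.** A state belongs to $\mathcal B(b,\gamma)$ if, for some $\beta\in\frac\pi2\mathbb Z$, the agents form two groups whose sizes differ by at most one and whose headings are within $\gamma$ of $\beta+b$ and $\beta-b$ respectively.

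### 2.3 The Barrier

Let $I(t)=\int_0^tW$, where $W$ is standard Brownian motion. Khoshnevisan and Shi [8] proved that
$$\kappa=-\lim_{x\downarrow0}x^{2/3}\log\mathbb P\big(\sup\nolimits_{[0,1]}|I|\le x\big)$$
exists and lies in $(0,\infty)$. For $L>2r$ put
$$
\varepsilon=(\eta^2/3)^{1/3},\qquad \ell=\frac L2-r,\qquad s=\frac1{\lfloor n/2\rfloor}+\frac1{\lceil n/2\rceil},
$$
$$
\mu(b)=\kappa\Big(\frac{\sqrt s\,v\sin b}{\ell}\Big)^{2/3},\qquad B(a)=\int_0^a\sqrt{2n\mu(b)}\,db.
$$
The noise has variance $\varepsilon^3$, so in $1/\varepsilon$ steps it changes a heading by order $\varepsilon$.

**Lemma 2.2.** Let $s',\varrho,\delta>0$ and $\mu'=\kappa(\sqrt{s'}/\varrho)^{2/3}$. The following hold as $T\to\infty$.

(i) The probability that $\sqrt{s'}I$ stays within $\varrho$ of some affine function on $[0,T]$ is at most $e^{-T(\mu'+o(1))}$.

(ii) Let $Y(t)=y+ut+\sqrt{s'}I(t)$. Uniformly in $|y|\le\delta$ and $|u|\le1$, and locally uniformly in $\varrho$,
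$$\mathbb P\big(\sup\nolimits_{[0,T]}|Y|<\varrho+3\delta,\ |Y(T)|<\delta,\ |Y'(T)|<1\big)\ge e^{-T(\mu'+o(1))}.$$

**Proof.** By scaling, $\mathbb P(\sup_{[0,T]}|\sqrt{s'}I|\le\varrho)=e^{-T(\mu'+o(1))}$.

(i) The affine function $f$ satisfies $|f(0)|\le\varrho$. It also satisfies $|f'|\le2\varrho+\sqrt{s'}\,T$, except on the negligible event $|I(1)|>T$. These functions have a $\delta$-net of polynomial size in the uniform norm. By Anderson's inequality [11], a ball about a point of the net is no more likely than the centered ball of the same radius. Take a union bound and let $\delta\to0$.

(ii) Choose $g$ with $g(0)=y$, $g'(0)=u$, $|g|\le2\delta$, $g=0$ on $[1,\infty)$ and $\int (g'')^2\le C(\delta)$. Then $Y-g$ is a Cameron–Martin shift of $\sqrt{s'}I$ of bounded norm. Such a shift lowers the probability of a symmetric set by at most a constant factor. By Šidák's inequality [12], the two terminal conditions lower it by at most a polynomial factor. ∎

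## 3 Transform to Flights in a Lorentz Gas

While two agents are not neighbors, their relative position moves outside the discs of radius $r$ centered on $\mathcal L$. Its steps are
$$
v(e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j})=2v\sin\frac{\theta_i-\theta_j}2\;\mathrm ie^{\mathrm i(\theta_i+\theta_j)/2}.\tag{3.1}
$$
We first measure what a contact dissipates, and then describe the flights that avoid contact.

Suppose $D\le\bar a$. The identity $\sum_jp_{ij}\sin(\theta_j-\tilde\theta_i)=0$ gives $\tilde\theta=Q\theta$, where $Q_{ij}$ is proportional to $p_{ij}\operatorname{sinc}(\theta_j-\tilde\theta_i)$. The matrix $Q$ is stochastic, its support is the neighbor graph, and its positive entries are at least some $q=q(\bar a)>0$. We call such a matrix *averaging*. In particular, in one step the largest heading rises, and the smallest falls, by at most $\eta$. The same identity gives
$$
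\tilde\theta_i=\sum_jp_{ij}\theta_j+O(d^3)\tag{3.2}
$$
if the headings of the neighbors of $i$ differ by at most $d$.

For $x_{(1)}\ge\dots\ge x_{(n)}$ put $H(x)=\sum_k(q/2)^k(x_{(k)}-x_{(n)})$. This is comparable to the *spread* $x_{(1)}-x_{(n)}$. The idea of using such sorted sums comes from Hendrickx and Tsitsiklis [13].

**Lemma 3.1.** Let $Q$ be averaging, let $|\xi_i|\le\eta$, and let $\Delta$ be the largest difference $|x_i-x_j|$ between neighbors. Then
$$H(Qx+\xi)\le H(x)-c\Delta+C\eta.$$

**Proof.** The function $H_0(x)=\sum_k(q/2)^kx_{(k)}$ is sublinear. Write $x-x_{(n)}\mathbf 1=\sum_mg_m\mathbf 1_{S_m}$, where $S_m$ indexes the $m$ largest entries and $g_m=x_{(m)}-x_{(m+1)}$. Then
$$H(x)=\sum_mg_mH_0(\mathbf 1_{S_m}),\qquad H(Qx)\le\sum_mg_mH_0(Q\mathbf 1_{S_m}).$$
If no edge leaves $S_m$, then $Q\mathbf 1_{S_m}=\mathbf 1_{S_m}$. Otherwise at most $m-1$ entries of $Q\mathbf 1_{S_m}$ exceed $1-q$, so
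$$H_0(\mathbf 1_{S_m})-H_0(Q\mathbf 1_{S_m})\ge(q/2)^m\Big(1-\frac{1-q}{1-q/2}\Big)\ge(q/2)^n.$$
The gaps $g_m$ of this second kind add up to at least $\Delta$. Finally, $H$ is Lipschitz. ∎

**Lemma 3.2.** Let $x(t+1)=Q(t)x(t)+\xi(t)$ for $t<N$, with $Q(t)$ averaging, $|\xi_i|\le\eta$ and spread at most $\pi$. Suppose that, for every $g\in[\sqrt\eta,\pi]$, no two agents remain non-neighbors with $x_i-x_j\ge g$ for $K/g$ consecutive steps. Then the spread is at most $C\sqrt\eta$ for $C/\sqrt\eta\le t\le N$. If the initial spread is zero, this bound holds for all $t\le N$.

**Proof.** Suppose $H\ge C_1\sqrt\eta$, with $C_1$ large. The sorted entries have a gap of length $2g\asymp H$. Until an edge crosses it, the gap shrinks by at most $2\eta$ per step, which is at most $g$ in $K/g$ steps. So within $K/g$ steps an edge crosses it, with $\Delta\ge g$.

By Lemma 3.1, $H$ rises by $O(\eta/g)$ during this round, and is multiplied by at most $1-c$ at its end. The lengths of successive rounds form a geometric sum of size $O(1/\sqrt\eta)$. Once $H$ has been below $C_1\sqrt\eta$, every later round starts at $H\le C_1\sqrt\eta+C\eta$. ∎

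Call a direction $\beta$ *rational* if $\beta=\arg k$ for a primitive $k\in\mathbb Z+\mathrm i\mathbb Z$. In that case put $\ell_\beta=\max\{L/(2|k|)-r,0\}$. For $L>2r$, the four axis directions have $\ell_\beta=\ell$, and all others have $\ell_\beta\le\ell/\sqrt2$.

**Lemma 3.3.** Given $\beta$ and $b\in(0,\pi/2)$, there are $\gamma,K>0$ with the following property. Suppose that during $[0,N]$, with $N>K$, agents $i,j$ are not neighbors and have headings within $\gamma$ of $\beta+b$ and $\beta-b$. Then $\beta$ is rational, and
$$z(t)=\operatorname{Re}\,e^{-\mathrm i\beta}(X_i(t)-X_j(t))$$
stays in an interval of length $L$ for $t\le N-K$. If $(v\sin b/L)^2$ is irrational and $\delta>0$ is given, then $\gamma,K$ can be chosen so that the length is $2\ell_\beta+\delta$.

**Proof.** The set $\Pi=\operatorname{Re}\,e^{-\mathrm i\beta}\mathcal L$ equals $(L/|k|)\mathbb Z$ if $\beta$ is rational, and is dense otherwise. Put $U=2v\sin b\;\mathrm ie^{\mathrm i\beta}$ and $\rho=\sqrt{r^2-v^2}$.

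Consider the points $Z$ with $\operatorname{dist}(\operatorname{Re}\,e^{-\mathrm i\beta}Z,\Pi)\le\rho/2$. The ray $Z+\mathbb R_+U$ passes within $\rho$ of a lattice point. Since $|U|<2v$, some $Z+tU$ with $t\in\mathbb N$ lies in an open disc. These $Z$ form a compact set modulo $\mathcal L$, so we can take $t\le K$ with a uniform margin.

For small $\gamma$ it follows that $\operatorname{dist}(z(t),\Pi)>\rho/2$ for $t\le N-K$. As $z$ moves by at most $2v\gamma$ per step, it stays between two consecutive points of $\Pi$.

Under the last hypothesis $|U|/(L|k|)$ is irrational, so the points $Z+tU$ are dense in their closed line on the torus. We may then replace $\rho/2$ by $r-\delta/2$. ∎

Call $\beta$ *blocked* if every ray perpendicular to $e^{\mathrm i\beta}$ meets an open disc. Irrational directions are blocked. If $L<2r$, all directions are blocked.

**Lemma 3.4.** If $\beta$ is blocked, there are $\delta,K>0$ such that two agents whose headings stay within $\delta$ of $\beta$, with $\theta_i-\theta_j\ge g$, become neighbors within $K/g$ steps.

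**Proof.** By compactness, every such ray enters a disc to a fixed depth within a fixed length. By (3.1), the steps have lengths between $cg$ and $2v\delta$, and directions within $\delta$ of that of the ray. ∎

Our last tool is the use of noise as a control, following [5]. In a *steered step* we choose a target within $3\eta/4$ of each $\tilde\theta_i(t)$, and require $\theta_i(t+1)$ to be within $\eta^{10}$ of it. For small $\eta$ this has conditional probability $\eta^{9n}$. A state is *synchronized at* $\Theta$ if all headings are within $\eta^{10}$ of $\Theta$.

**Lemma 3.5.** Steered steps can do the following.

(i) Synchronize a state with $D<\pi/2$ at the midpoint of its headings, in $O(1+D/\eta)$ steps.

(ii) Turn a synchronized state by an angle $\alpha$, keeping the relative positions, in $O(1+|\alpha|/\eta)$ steps.

(iii) In a state synchronized at $\Theta$, shift any set of agents relative to the rest by $y\,\mathrm ie^{\mathrm i\Theta}$, in $O(1+|y|/\eta)$ steps.

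(iv) Make the shift in (iii) in $O(\eta^{-1/2})$ steps, if $y$ is bounded and the two sets stay at distance at least $r+\eta^2$ along it.

In (ii)–(iv) the final state is synchronized, and the errors in position are $O(\eta^{10})$ per step.

**Proof.** For (i), move each $\tilde\theta_i$ towards the midpoint by up to $\eta/2$. For (ii), use a common target. For a shift, give the two sets the targets $\Theta\pm\alpha(t)$. By (3.1) their relative motion is then perpendicular to $e^{\mathrm i\Theta}$. Any $|\alpha(t)|\le\eta/8$ is allowed whatever the graph, which gives (iii). Without edges between the sets, $\alpha(t)$ may rise and then fall by up to $\eta/2$ per step, which gives (iv). ∎

## 4 The Critical Size of the Box

**Theorem 4.1.** Assume (A1).

(i) If $L<2r$ and $D(0)=0$, then $D(t)\le C\sqrt\eta$ for all $t$ and every realization of the noise.

(ii) If $L\ge2r$, then for every $\eta>0$, every $a<\pi/2$ and every initial state, almost surely $D(t)\ge a$ infinitely often.

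**Proof.** (i) We may assume that $\eta$ is small. By compactness of the circle, Lemma 3.4 holds with the same $\delta,K$ for all $\beta$. Consider the process until $D$ first exceeds $\delta/2$. During any $K/\sqrt\eta$ steps, all headings stay within $\delta$ of one direction. So Lemma 3.2 gives $D\le C\sqrt\eta$, and $\delta/2$ is never exceeded.

(ii) It suffices to reach $D\ge a$ from every state with $D<a$, in a bounded number of steps and with probability bounded below. For this purpose Lemma 3.5 may be used with any smaller amplitude and any positive tolerance.

Synchronize the state. Using shifts in two perpendicular directions, put agents $2,\dots,n$ at one point and agent 1 at offset $L/2+\mathrm iy$ from it. Turn the heading to $0$. Now give agent 1 the targets $t\eta/2$ and the others the targets $-t\eta/2$, until $t\eta/2>a$.

The real part of the offset remains $L/2\ge r$. Choose $y$ so that the imaginary part avoids $L\mathbb Z$ at these finitely many times. The planned distances then exceed $r$ strictly. For a small enough tolerance no contact occurs, and the targets are admissible. ∎

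**Remark 4.2.** Under (A1), robust consensus in the sense of [5] therefore fails whenever $L\ge2r$. From aligned initial states it holds whenever $L<2r$.

## 5 Analysis of the Breaking Time

Throughout this section $L>2r$.

### 5.1 Order Lasts Long

A *window* consists of $N=\lceil\varepsilon^{-4/3}\rceil$ steps. Put $T=\varepsilon N$. Since $N\eta\to0$, both $D$ and $H(t):=H(\theta(t))$ rise by at most $o(1)$ in a window.

**Lemma 5.1.** Assume (A2). If $D\le\bar a$ and $\Lambda$ is large, then $\sum_ie^{\pm\Lambda\tilde\theta_i}\le\sum_ie^{\pm\Lambda\theta_i}$. Consequently, for fixed $\lambda>0$, small $\eta$ and $D(0)\le\bar a-N\eta$,
$$\mathbb E\,e^{\lambda(D(N)-D(0))/\varepsilon}\le ne^{2\lambda^2T}.\tag{5.1}$$

**Proof.** We have $e^{\Lambda x}\ge1+\Lambda\sin x$ for $|x|\le2\bar a$. This is clear for $x\ge0$. For $-2/\Lambda\le x\le0$ it follows from $e^{\Lambda x}\ge1+\Lambda x+\Lambda^2x^2/6$. For the remaining $x$ the right side is negative.

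Taking $x=\pm(\theta_j-\tilde\theta_i)$ gives $e^{\pm\Lambda\tilde\theta_i}\le\sum_jp_{ij}e^{\pm\Lambda\theta_j}$. Sum over $i$ and use (A2).

Since $\mathbb Ee^{\Lambda\xi}\le e^{\Lambda^2\eta^2/2}$, we get $\mathbb Ee^{\Lambda(\max\theta(N)-\max\theta(0))}\le ne^{N\Lambda^2\eta^2/2}$, and likewise for the minimum. Take $\Lambda=\lambda/\varepsilon$ and apply the Cauchy–Schwarz inequality. ∎

Call a window $\gamma$-*quiet* if $H(N)\ge H(0)-\gamma$. Call $\lambda>0$ *admissible at* $b$ if there are $\gamma,c>0$ such that, for small $\eta$ and all states with $|D(0)-b|\le\gamma$,
$$\mathbb E\big[e^{\lambda(D(N)-D(0))/\varepsilon};\ \gamma\text{-quiet}\big]\le e^{-cT}.\tag{5.2}$$
Call $b$ *regular* if $\tan b$ and $(v\sin b/L)^2$ are irrational. Only countably many $b$ are not regular.

**Lemma 5.2.** Assume (A2) and let $0<b<\bar a$.

(i) All sufficiently small $\lambda>0$ are admissible at $b$.

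(ii) If $b$ is regular, every $\lambda<\sqrt{2n\mu(b)}$ is admissible at $b$.

(iii) If only initial states outside a fixed $\mathcal B(b,\gamma')$ are considered, the bound in (ii) improves by a factor $1+c_0$, where $c_0>0$ depends only on $n$.

The proof is in Appendix A.

**Lemma 5.3.** Assume (A2) and $D(0)=0$. Uniformly in $t\ge1$,
$$\mathbb P(\tau_a\le t)\le t\,e^{-(B(a)-o(1))/\varepsilon}.$$

**Proof.** Fix small $a_0,\delta>0$. By Jensen's inequality, the admissible values at $b$ form an interval with endpoints $0$ and $\bar\lambda(b)$. The function $\bar\lambda$ is lower semicontinuous by its definition. By Lemma 5.2 it is positive, and at least $\sqrt{2n\mu}$ almost everywhere. So there is a continuous $\lambda(\cdot)$ on $[a_0,a]$ with $0<\lambda<\bar\lambda$ and
$$\int_{a_0}^a\lambda\ge B(a)-B(a_0)-\delta.$$
Extend it by constants and put $F(b)=\int_{a_0}^b\lambda$.

For each $b\in[a_0,a]$ choose admissible values $\lambda_-<\lambda(b)<\lambda_+$. By Lemma 3.1, $D$ changes by $O(\gamma)+o(1)$ in a $\gamma$-quiet window. Hence, for $D(0)$ near $b$ and small $\gamma$, the increment $\Delta F$ of $F(D)$ in such a window is at most $\max_\pm\lambda_\pm(D(N)-D(0))$. A finite cover of $[a_0,a]$, together with (5.1), gives constants such that
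$$\mathbb E[e^{\Delta F/\varepsilon};\ \gamma\text{-quiet}]\le2e^{-cT},\qquad\mathbb E\,e^{\Delta F/\varepsilon}\le e^{CT}$$
whenever $D(0)\in[a_0,a]$. Define
$$V=\exp\big(F(D)/\varepsilon+(C+1)TH/\gamma\big).$$
Splitting according to whether the window is quiet, we obtain
$$\mathbb E\,V(N)\le\big(2e^{-cT+o(T)}+e^{-T}\big)V(0)\le\tfrac12V(0)\qquad\text{if }D(0)\in[a_0,a].\tag{5.3}$$

Observe the process at multiples of $N$. If $\tau_a\le t$, then one of at most $t$ observation times begins an excursion that starts at $D=a_0+o(1)$, stays in $[a_0,a]$, and reaches $D=a-o(1)$. Along such an excursion $V$ is a supermartingale. Since $T=o(1/\varepsilon)$, each starting time contributes probability at most $e^{-(F(a)-o(1))/\varepsilon}$. Let $a_0,\delta\to0$. ∎

### 5.2 A Route to Disorder

Call a passage to a set of states *cheap* if it occurs within $o(\eta^{-2})$ steps with probability at least $e^{-o(1/\varepsilon)}$, uniformly in the starting state. For example, $O(\eta^{-0.6})$ steered steps are cheap. Call a state *linked* if it is synchronized and the graph joining agents at distance at most $r+2\eta^2$ is connected.

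**Lemma 5.4.** Assume (A2). From any state with $D<a$ it is cheap to reach a state that is linked or has $D\ge a$.

**Proof.** Fix an irrational direction $\beta$, take $\delta$ from Lemma 3.4, and let $a_0<\min(a,\delta)/10$. For $D\in[a_0,a]$ we have $1\le V\le e^{C/\varepsilon}$. So by (5.3), with probability at least $1/2$, $D$ leaves $[a_0,a)$ within $O(1/\varepsilon)$ windows. We may therefore assume $D<a_0$.

Next we turn the flock. Put $\nu=\varepsilon^{5/2}$, and choose $t_1\le2\pi/\nu$ so that a turn by $\nu t_1$ takes the midpoint of the headings to $\beta+o(1)$. For $t_1$ steps give the noise the density $(1+3\nu x/\eta^2)/(2\eta)$ on $[-\eta,\eta]$, which has mean $\nu$. By Lemma 5.1 and Hoeffding's lemma, the two processes
$$e^{-\Lambda^2\eta^2t/2}\sum_ie^{\pm\Lambda(\theta_i(t)-\nu t)}$$
are then supermartingales while $D\le\bar a$. For $\Lambda=\varepsilon^{-1/4}$ we have $\Lambda^2\eta^2t_1=O(1)$. By the maximal inequality, with probability tending to one all headings end within $3a_0$ of $\beta$. The relative entropy of this change of law is $O(t_1\nu^2/\eta^2)=O(\varepsilon^{-1/2})$. So the same event has true probability at least $e^{-O(\varepsilon^{-1/2})}$.

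Now wait $C/\sqrt\eta$ steps. Lemmas 3.2 and 3.4 give $D=O(\sqrt\eta)$, and we synchronize by Lemma 3.5(i). Finally, consider the components of the graph with radius $r+\eta^2$. Using Lemma 3.5(iv), shift one component until it first comes within $r+\eta^2$ of another. The distance is bounded because the heading is close to the blocked direction $\beta$. After at most $n-1$ such shifts, planned in advance, the state is linked. ∎

Call a state $\delta$-*prepared* if the following hold:

- It is synchronized at a heading in $[\delta/2,2\delta]$.
- The agents form groups $A_1,A_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$ and diameters at most $\delta$.
- The first coordinates of the two barycenters differ by $L/2$, up to an error $\delta$.

**Lemma 5.5.** For every small $\delta>0$, it is cheap to pass from a linked state to a $\delta$-prepared state. Assumption (A2) is not needed.

Steering alone would take order $1/\eta$ steps here, which is too expensive. We let the agents diffuse while the graph is constant, and steer only when an edge is about to appear or disappear. The proof is in Appendix B.

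**Lemma 5.6.** Suppose that $P(G)$ is doubly stochastic whenever $G$ is a disjoint union of two cliques. From a $\delta$-prepared state, $D$ reaches $a$ within $O(\varepsilon^{-2})$ steps with probability at least $e^{-(B_\delta+o(1))/\varepsilon}$, where $B_\delta\to B(a)$ as $\delta\to0$.

The proof is in Appendix C.

### 5.3 Main Theorems

**Theorem 5.7.** Assume (A1), (A2), $L>2r$ and $D(0)=0$. For every $a\in(0,\pi/2)$, as $\eta\to0$,
$$\varepsilon\log\mathbb E\tau_a\to B(a)\qquad\text{and}\qquad\varepsilon\log\tau_a\to B(a)\ \text{ in probability},$$
uniformly in the initial positions and the initial common heading.

**Proof.** Lemma 5.3 gives both lower bounds. By Lemmas 5.4–5.6,
$$\mathbb P(\tau_a\le\eta^{-2})\ge e^{-(B(a)+o(1))/\varepsilon}$$
uniformly over all states with $D<a$. The Markov property gives $\mathbb E\tau_a\le\eta^{-2}e^{(B(a)+o(1))/\varepsilon}$, and Markov's inequality completes the proof. ∎

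For even $n$ we have $s=4/n$, which gives the formula in the introduction.

**Theorem 5.8.** Under the assumptions of Theorem 5.7, let $0<a_1<b\le a$ and $\gamma>0$. With probability tending to one, the system visits $\mathcal B(b,\gamma)$ between $\tau_a$ and the last earlier time at which $D\le a_1$.

**Proof.** Choose a closed interval $J\subset(a_1,a)$ of positive length within $\gamma/2$ of $b$. Take $F$ from Lemma 5.3, with $a_0<a_1$. By Lemma 5.2(iii) we can raise its slope inside $J$ to obtain $F^*\ge F$ such that (5.3) holds for $F^*$, except from states in $\mathcal B(b,\gamma)$ with $D\in J$. For small $a_0$ and $\delta$ we have $F^*(a)>B(a)$.

Consider the observation times. Use $F$ in the definition of $V$ if $\mathcal B(b,\gamma)$ has been observed since the last observation with $D<\min J$. Otherwise use $F^*$. Use the same coefficient of $H$ in both cases. A switch from $F^*$ to $F$ lowers $V$, and a switch back occurs only where $F=F^*$. So $V$ is still a supermartingale along excursions.

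As before, the probability that $\tau_a\le t$ with $F^*$ in use at the last observation is at most $t\,e^{-(F^*(a)-o(1))/\varepsilon}$. By Theorem 5.7, $F$ is therefore in use at that observation with probability tending to one. This means that $\mathcal B(b,\gamma)$ was visited, and that $D\ge\min J-o(1)>a_1$ from then until $\tau_a$. ∎

**Remark 5.9.** Let $\varphi=|\sum_ie^{\mathrm i\theta_i}|/n$ be the order parameter. For even $n$, the first time $\tau$ with $\varphi\le\cos a$ also satisfies $\varepsilon\log\tau\to B(a)$ in probability. Indeed $\tau\ge\tau_a$, because $\varphi\ge\cos D$. By Theorem 5.8, $\tau\le\tau_{a'}$ with probability tending to one for every $a'\in(a,\pi/2)$.

## 6 Results for the Original Weights

**Theorem 6.1.** Assume (A1) with $p_{ij}=1/n_i$. Let $L>2r$, $D(0)=0$ and $G(0)$ be connected. For every $n\ge2$ and $a\in(0,\pi/2)$,
$$\liminf_{\eta\to0}\varepsilon\log\mathbb P(\tau_a\le\eta^{-2})\ge-B(a).$$
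For $n\le3$ the limit exists and equals $-B(a)$.

**Proof.** The initial state is linked, and the weights are doubly stochastic on disjoint unions of cliques. So Lemmas 5.5 and 5.6 give the inequality. For $n=2$, (A2) holds and Lemma 5.3 gives the converse.

For $n=3$, the matrix $P(G)$ fails to be doubly stochastic only when $G$ is a path. One agent is then a neighbor of all, so the spread contracts by the factor $1-q$. A window that starts with $D$ bounded below and contains such a step has $D(N)<D(0)$. Hence (5.1) holds with 1 added to its right side. In the quiet windows of Appendix A the graph is disconnected, so the weights are doubly stochastic there. Lemmas 5.2 and 5.3 therefore remain valid. ∎

## 7 Conclusion

In a fixed periodic box, the effect of small noise on an aligned flock is decided by the corridors between the interaction discs. For $L<2r$ there are none, and order is permanent. For $L>2r$, $v<r$ and balanced weights, the logarithm of the lifetime of order is proportional to $\eta^{-2/3}$, and order ends with a symmetric bifurcation along the widest corridor.

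For the original weights we have not proved the lifetime law when $n\ge3$, nor a matching upper bound in Theorem 6.1 when $n\ge4$. These weights conserve, to leading order, a mean heading that depends on the graph, so rapid changes of the graph might turn noise into a drift. Whether this can change the exponent $2/3$ is open.

## Appendix A: Proof of Lemma 5.2

Consider any sequence of initial states with $\eta\to0$, $\gamma\to0$ and $D(0)\to b$. It suffices to show that, along a subsequence, $T^{-1}$ times the logarithm of the left side of (5.2) has negative upper limit. We may assume that every initial heading converges and that the quiet event is not empty. Let $\beta\pm b$ be the extreme limits. Let $A_1$ and $A_2$ be the sets of agents with limits $\beta+b$ and $\beta-b$.

**Step 1: structure of a quiet window.** By Lemma 3.1, on the quiet event $\sum_{t<N}\Delta(t)\le C(\gamma+N\eta)=o(1)$. So every heading stays within $o(1)$ of its limit, and agents with different limits are never neighbors. In particular, no edge leaves $A_1$ or $A_2$.

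By Lemma 3.3, the mean of any two different limits is a rational direction. If there were a third limit $\theta$, then $(\beta+b+\theta)/2$ and $(\beta-b+\theta)/2$ would both be rational directions, and $\tan b$ would be rational. Hence for regular $b$ every agent is in $A_1\cup A_2$.

Put $z_i=\operatorname{Re}\,e^{-\mathrm i\beta}X_i$. For $i\in A_1$, $j\in A_2$ and $t\le N-K$, Lemma 3.3 confines $z_i-z_j$ to an interval of length $2\ell'$. We can take $\ell'=L/2$ in general, and $\ell'=\ell_\beta+\delta$ for regular $b$.

**Step 2: reflection.** Put $\psi_i=\theta_i-\beta$ and $\zeta_i=\xi_i$ on $A_1$. Put $\psi_i=\beta-\theta_i$ and $\zeta_i=-\xi_i$ on $A_2$. Then $\psi$ follows averaging dynamics with noise $\zeta$, every $\psi_i$ is $b+o(1)$, and $z_i$ has increments $v\cos\psi_i$.

For all $i,j\in A_1\cup A_2$, the difference $z_i-z_j$ stays in an interval of bounded length. So $\psi_i-\psi_j\ge g$ cannot persist for more than $C/g$ steps. By Lemma 3.2, the spread of $\psi$ is $O(\sqrt\eta)=O(\varepsilon^{3/4})$ on $[t_1,N-K]$, where $t_1=\lceil C/\sqrt\eta\rceil$.

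Write $\bar\psi_k,\bar\zeta_k$ for means over $A_k$, and $\bar\psi,\bar\zeta$ for means over $A_1\cup A_2$. Put $u=\bar\psi_1-\bar\psi_2$, and let $z$ be the corresponding difference of the means of the $z_i$. On $[t_1,N-K]$, (3.2) and (A2) give
$$\bar\psi_k(t+1)=\bar\psi_k(t)+\bar\zeta_k(t)+O(\varepsilon^{9/4}),\tag{A.1}$$
and Taylor expansion gives
$$z(t)-z(t-1)=-v\,u(t)\sin\bar\psi(t)+O(\eta).\tag{A.2}$$

**Step 3: blocks.** Fix a large $T_0$, and divide $[t_1,N-K]$ into blocks of $\lfloor T_0/\varepsilon\rfloor$ steps and one incomplete block. Within a block $\bar\psi$ varies by $O(\varepsilon^{1/2})$. By (A.2), the partial sums of $u$ over the block lie in an interval of length $2\ell'/(v\sin b)+o(1)$. By (A.1), they equal an affine function of time, plus the twice iterated sums of $\bar\zeta_1-\bar\zeta_2$, plus $O(\varepsilon^{1/4})$.

So the quiet event implies, in every complete block, the event $\mathcal E$ that these iterated sums stay within $\varrho=\ell'/(v\sin b)+\delta$ of an affine function. This event depends only on the noise in the block.

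Put $s'=1/|A_1|+1/|A_2|\ge s$. By Donsker's theorem the iterated sums converge to $\sqrt{s'}I$ on $[0,T_0]$. Independence of the blocks and Lemma 2.2(i) give $\mathbb P(\text{quiet})\le e^{-cT}$, with $c=c(b)>0$. Together with (5.1) for $2\lambda$ and the Cauchy–Schwarz inequality, this proves (i).

**Step 4: regular $b$.** Now $D(t)=\bar\psi(t)+O(\sqrt\eta)$ on $[t_1,N-K]$. Outside this interval $D$ rises by $O(\sqrt\eta)$ in total. Since $N\varepsilon^{9/4}=o(\sqrt\eta)$ and $\sqrt\eta/\varepsilon=o(T)$, (A.1) gives
$$\frac{D(N)-D(0)}\varepsilon\le\frac1\varepsilon\sum_{t_1\le t<N-K}\bar\zeta(t)+o(T).$$

Let $S$ be the sum of $\bar\zeta/\varepsilon$ over one block. The variables $\bar\zeta$ and $\bar\zeta_1-\bar\zeta_2$ are uncorrelated. So $S$ converges, jointly with the iterated sums, to an independent normal variable of variance $T_0/n$. Its exponential moments are bounded. Lemma 2.2(i) therefore gives
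$$\limsup_{\eta\to0}\mathbb E[e^{\lambda S};\mathcal E]\le\exp\Big(T_0\Big[\frac{\lambda^2}{2n}-\kappa\Big(\frac{\sqrt{s'}}\varrho\Big)^{2/3}+o_{T_0\to\infty}(1)\Big]\Big).$$
The incomplete block contributes a bounded factor. Multiply over the blocks, and let $T_0\to\infty$ and $\delta\to0$. The upper limit we are estimating is at most
$$\frac{\lambda^2}{2n}-\kappa\Big(\frac{\sqrt{s'}\,v\sin b}{\ell_\beta}\Big)^{2/3}\le\frac{\lambda^2}{2n}-\mu(b),$$
where the left side is $-\infty$ if $\ell_\beta=0$. This proves (ii).

If the initial states lie outside $\mathcal B(b,\gamma')$, then either $\beta$ is not an axis direction or the group sizes differ by more than one. In both cases $\sqrt{s'}/\ell_\beta$ exceeds $\sqrt s/\ell$ by a factor depending only on $n$. This proves (iii). ∎

## Appendix B: Proof of Lemma 5.5

Put $h=\sqrt\eta$. A *contact vector* is a vector $Z=X_i-X_j-l$ with $i\ne j$ and $l\in\mathcal L$. In a state synchronized at $\Theta$, write $Z=e^{\mathrm i\Theta}(x+\mathrm iy)$. All relative displacements below are bounded, so only finitely many contact vectors matter.

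Fix a small accuracy $\omega>0$, and let $\pm\omega$ denote an error of size at most $\omega$. A *move* with parameters $w_0,\dots,w_n\in[-1,1]$ is a passage between synchronized states in which
$$\Theta\mapsto\Theta+h(w_0\pm\omega),\qquad Z\mapsto Z+e^{\mathrm i\Theta}\big(\mathrm ih(w_i-w_j\pm\omega)+O(h^2)\big).$$
The constant in $O(h^2)$ may depend on $\omega$. In a move,
$$|Z|^2\mapsto|Z|^2+2hy(w_i-w_j\pm\omega)+O(h^2),\qquad y\mapsto y+h\big(w_i-w_j-w_0x+O(\omega)\big).\tag{B.1}$$
By Lemma 3.5, every move can be made in $O(1/h)$ steered steps.

**Step 1: moves on a constant connected graph.** Freeze the graph, and suppose that it is connected. Let $\pi$ be the stationary vector of $P$ and put $R=\sum_{k\ge0}(P^k-\mathbf 1\pi)$. On a connected graph $\Delta\ge cH$, so by Lemma 3.1 the spread stays $O(\eta)$. Put $\Theta(t)=\pi\theta(t)$ and $\phi(t)=\theta(t)-\Theta(t)\mathbf 1$. By (3.2),
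$$\Theta(t+1)=\Theta(t)+\pi\xi(t)+O(\eta^3),\qquad\phi(t)=R\big(\phi(t)-\phi(t+1)+\xi(t)\big)+O(\eta^3).\tag{B.2}$$

Run $\lceil1/\eta\rceil$ steps, and let $S(t)$ be the vector of partial sums of the noise. Then
$$\Theta'(t):=\Theta(t)-\Theta(0)=\pi S(t)+O(\eta^2),\qquad\sum_{t'\le t}\phi(t')=RS(t)+O(\eta).$$
The map $S\mapsto(\pi S,RS)$ is a bijection onto $\mathbb R\times\ker\pi$, and $S/h$ converges to a nondegenerate Brownian motion. So, with probability at least $c(\omega)>0$, $S(t)$ stays $O(h)$, the quantity $\Theta'$ ends within $\omega h/2$ of $hw_0$, and each $v\sum(\phi_i-\phi_j)$ ends within $\omega h/2$ of $h(w_i-w_j)$. On this event the increments of $Z$ are
$$ve^{\mathrm i\Theta(0)}\big(\mathrm i(\phi_i-\phi_j)-\Theta'(\phi_i-\phi_j)+O(\eta^2)\big).$$

By (B.2) and summation by parts, $\sum\Theta'\phi=\sum\Theta'R\xi+O(\eta)$. The last sum is a martingale of variance $O(\eta^2)$. By Doob's inequality it stays below $C(\omega)\eta$, except with probability $c(\omega)/2$. Finally, resynchronize in $O(1)$ steered steps. We have made the move with probability at least $\eta^C$, and throughout it $|Z|^2$ has changed by $O(h|y|+h^2)$.

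Call $Z$ *critical* if $\big||Z|^2-r^2\big|\le C_1(h|y|+h^2)$, where $C_1$ is a large constant. Call a move *safe* if it starts from a connected graph with no critical vector. On the event above, the true graph then stays constant, so the estimate applies to the true dynamics. We steer all unsafe moves. A sequence of $O(1/h)$ moves, of which $O(1)$ are unsafe, thus takes $O(\eta^{-3/2})$ steps and has probability $\exp(-O(\eta^{-1/2}\log(1/\eta)))$. It is cheap.

**Step 2: counting critical moves.** Consider a run of moves with a constant value of $w_i-w_j$, of modulus at least $2\omega$. Suppose that either $|y|$ is bounded below, or $y$ changes monotonically by steps of order $h$. We claim that $Z$ is critical at only $O(1)$ moves of the run.

For a large constant $K$, only $O(1)$ moves have $|y|\le Kh$. On each of the at most two remaining stretches, (B.1) shows that $|Z|^2$ is monotone, with increments of modulus at least $ch|y|$. Between moves $k<k'$ of a stretch it therefore changes by at least $ch(k'-k)\max(|y_k|,|y_{k'}|)$. If $Z$ is critical at both moves, this forces $k'-k=O(1)$.

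In the next two steps it suffices, by compactness, to treat a convergent sequence of starting states.

**Step 3: moving all distances away from $r$.** Fix a spanning tree of the linked state, with contact vectors $Z_1,\dots,Z_{n-1}$. Call a contact vector *marginal* if its initial length tends to $r$.

Make $\lfloor c_2/h\rfloor$ moves with $w_0=1$, where $c_2$ is a small constant. Across the $k$th tree edge set $w_i-w_j=\pm c_13^{-k}$, with $c_1=\min(1,r)/2$. For a marginal edge choose the sign opposite to that of its current $y$. For the other edges keep a fixed sign. Then $c_13^{-n}\le|w_i-w_j|\le r/4$ for all $i\ne j$. Take $\omega$ much smaller than $c_13^{-n}$.

For small $c_2$, the non-marginal vectors stay away from length $r$. A marginal vector whose initial $y$ has a nonzero limit keeps $|y|$ bounded below. Any other marginal vector has $|x|\ge0.9r$ throughout. By (B.1), its $y$ changes monotonically by steps of order $h$, and can change sign only in the first $o(1/h)$ moves. Hence $w$ changes at most $n$ times, and Step 2 shows that only $O(1)$ moves have a critical vector.

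For a marginal tree edge, $|Z|^2$ decreases except at the $O(1)$ moves with $|y|\le Kh$. So $|Z|^2\le r^2+O(h^2)$ always, and a broken tree edge is critical. Thus only $O(1)$ moves are unsafe. By (B.1), at the end every marginal length differs from $r$ by at least a positive constant, and the tree edges are shorter than $r$.

**Step 4: forming the two groups.** We now proceed in finitely many legs. In a leg we first turn the heading, using $w_0=\pm1$ and $w_1=\dots=w_n=0$. We then translate one set of agents perpendicularly to the heading, using $w_0=0$ and the indicator of the set, up to sign. This translates the set by any chosen vector, up to $O(\omega)$.

Suppose that a leg starts with no distance equal to $r$ and keeps a spanning tree with edges shorter than $r$. For small $\omega$, Step 2 shows that it has $O(1)$ unsafe moves.

Let $\delta_1$ be much smaller than $\delta$. Shorten the tree edges one at a time, by translating a subtree along its edge. Stop at a very small length, chosen so that no distance equals $r$. All agents now lie in a disc of radius $\delta_1$. Choose $A_1,A_2$ of the required sizes and translate $A_1$ by the real vector $r-3\delta_1$. The graph is still complete.

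Turn the heading to $\delta$ and translate $A_1$ in the direction $\sin\delta-\mathrm i\cos\delta$. All distances between the groups grow by at least $ch$ per move. Stop when all of them exceed $r+\eta^2$. At most one of these moves starts from a disconnected graph, so again $O(1)$ moves are unsafe.

Continue the translation by Lemma 3.5(iv) until the first coordinates of the barycenters differ by $L/2$. No contact occurs, for three reasons. The relative positions move away from the disc at $0$. Their real parts exceed $r$ before their imaginary parts reach $-(L-r)$, because $\delta_1\ll\delta$. Their real parts stay below $L-r$. With $\omega$ small enough, the final state is $\delta$-prepared. ∎

## Appendix C: Proof of Lemma 5.6

We run the dynamics with the graph frozen as the two cliques $A_1,A_2$, and check at the end that this is the true graph. By Lemma 3.1, the spread in each clique stays $O(\eta)$.

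Let $\psi_1$ be the mean heading of $A_1$. Let $\psi_2$ be the mean heading of $A_2$ in a first phase, and its negative in a second phase. Since the noise is symmetric, both phases obey the same equations. Put
$$b=\frac{|A_1|\psi_1+|A_2|\psi_2}n,\qquad u=\psi_1-\psi_2,\qquad y=\frac{z_0-z}{v\sin b}.$$
Here $z$ is the difference of the first coordinates of the barycenters, and $z_0$ is its value at the start of the phase. The increments of $z$ are $v(\cos\psi_1-\cos\psi_2)+O(\eta^2)$.

**One block.** Consider $\lfloor T_0/\varepsilon\rfloor$ steps starting with $\varepsilon^{0.9}\le b\le a+\delta$, $|u|\le\varepsilon$ and $|y|\le\delta$. Apply (B.2) to each clique, where $\pi$ is uniform. By Donsker's theorem, along any convergent sequence of starting data, the following limits hold jointly.

- The increment of $b/\varepsilon$ converges to a Brownian motion of variance $1/n$ per unit time.
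- The pair $(y,u/\varepsilon)$ converges to $(Y,Y')$ of Lemma 2.2(ii), with $s'=s$. Here we use $\varepsilon/b\to0$.
- The relative displacements inside the cliques, divided by $\varepsilon$, converge to linear images of Brownian motion. They are driven by the noise minus its mean over the clique.

The three driving noises are uncorrelated, so the three limits are independent. Put
$$\varrho(b)=\frac{\ell-(3v+9)\delta}{v(\sin b+\delta)},\qquad\mu_\delta(b)=\kappa\Big(\frac{\sqrt s}{\varrho(b)}\Big)^{2/3},\qquad c(b)=\sqrt{2\mu_\delta(b)/n},$$
evaluated at the start of the block. Call the block *successful* if:

1. $|y|<\varrho+3\delta$ throughout, and $|y|<\delta$ and $|u|<\varepsilon$ at the end;
2. $b$ moves in the desired direction by $\varepsilon cT_0$, up to an error less than $\varepsilon$;
3. the net relative displacements inside the cliques are less than $\varepsilon$;
4. throughout the block, these displacements and the change of $b$ are less than $\varepsilon^{0.95}$.

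In the limit $\eta\to0$, condition 1 has probability at least $e^{-T_0(\mu_\delta+o(1))}$ by Lemma 2.2(ii), where $o(1)$ refers to $T_0\to\infty$. Condition 2 has probability $e^{-T_0(nc^2/2+o(1))}=e^{-T_0(\mu_\delta+o(1))}$. Condition 3 has probability at least a negative power of $T_0$, and condition 4 has probability tending to one.

The first three conditions are open. By the portmanteau theorem and compactness, for small $\eta$ a block succeeds with probability at least $e^{-T_0(2\mu_\delta(b)+o(1))}$, uniformly in its starting state.

**The two phases.** A successful block moves $b$ by $\varepsilon(cT_0+O(1))$. So successful blocks carry $b$ across an interval $J$, in $O(\varepsilon^{-2})$ steps, with probability at least
$$\exp\Big(-\frac1\varepsilon\Big[\int_J\frac{2\mu_\delta}c\,db+\delta\Big]\Big)=\exp\Big(-\frac1\varepsilon\Big[\int_J\sqrt{2n\mu_\delta}\,db+\delta\Big]\Big),$$
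provided $T_0$ is large and $\eta$ is small.

In the first phase, lower $b$ from its initial value, which is at most $2\delta+o(1)$, until $b\le2\varepsilon^{0.9}$. Then $z=z_0+o(1)$. Next, steer the two cliques separately to the headings $\varepsilon^{0.9}$ and $-\varepsilon^{0.9}$. This takes $O(\varepsilon^{-0.6})$ steered steps, so it is cheap, and it changes $z$ and the diameters by $o(1)$. In the second phase, raise $b$ to $a+\delta$. At that point $D\ge a$. The total cost is $(B_\delta+o(1))/\varepsilon$, where
$$B_\delta=\int_0^{2\delta}\sqrt{2n\mu_\delta}\,db+\int_0^{a+\delta}\sqrt{2n\mu_\delta}\,db+2\delta\longrightarrow B(a).$$

**The graph.** There are $O(1/(\varepsilon T_0))$ blocks. By conditions 3 and 4, for large $T_0$ the diameters of the groups stay below $3\delta$, so they remain cliques. By condition 1, $|z-z_0|\le\ell-9\delta+o(1)$. Hence for $i\in A_1$ and $j\in A_2$, the difference of their first coordinates stays within $\ell-\delta$ of $L/2$. Such agents are never neighbors, so the frozen graph is the true one. ∎
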